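# Sharp Lipschitz Bounds for Convolutional Networks with Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convolutional networks in which channels are merged by pointwise multiplication. The Lipschitz bound of Balan, Singh and Zou for these networks loses a factor $\sqrt2$ per multiplication layer, even when all filter banks have Bessel bound one. We show that the total loss is limited by the energy of the input, at any depth. For signals with $N$ samples, the best bound at depth $M$ is exactly $\min\{2^M,N\}^{1/2}$. For filters of fixed size on $\mathbb Z^d$, the exponential bound improves to $O(M^{d/2})$, and we construct networks that attain this order in every dimension. Max pooling destroys the improvement, although by itself it costs nothing. Combined with multiplication in dimension $d\ge2$, it produces Lipschitz constants $(2-\varepsilon)^{M/2}$ with filters whose size depends only on $\varepsilon$.

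## 1. Introduction

The Lipschitz constant of a convolutional network controls its response to adversarial perturbations [9] and to deformations of the input [10]. The scattering networks of [5, 10] are built from filter banks with Bessel bound at most one and from nonexpansive nonlinearities. They are therefore nonexpansive at every depth. A similar normalization is imposed on trained networks in [3].

In [1], Balan, Singh and Zou extend this theory to networks that merge channels. Merging by a pointwise maximum leaves their bound unchanged. Merging by a pointwise product, which models gating, doubles the contribution of the merged filters. A normalized network with $M$ multiplication layers thus receives the Lipschitz bound $2^{M/2}$ on the unit ball of $L^\infty$. The linear program in [12] refines the formula but keeps the same factor for each product. Other estimates for networks with products also proceed layer by layer [6], or grow in proportion to the polynomial degree [11], which here can be $2^M$. We know of no subexponential bound for the networks of [1].

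The factor $\sqrt2$ is correct for one layer, so the question is whether it can be gained repeatedly. A product amplifies a perturbation only where both factors are large, and it discards at least half of the energy that enters it. We turn this observation into a Lipschitz bound that depends on the energy of the input and not on the depth. By locality, only the energy in one receptive field matters. For filters of radius $r$ on $\mathbb Z^d$, this replaces $2^{M/2}$ by $O((rM)^{d/2})$.

Most of our work goes into showing that no further improvement is possible. An extremal network has to move a fixed fraction of the energy in its receptive field into separate channels of full amplitude. It may use only short filters, and none of its operations can increase an amplitude. We construct such networks for every $d\ge1$ and $r\ge10$.

The same construction shows that the two kinds of merging interact. A maximum can supply fresh energy to a channel that has been depleted by products. Networks using only maxima are nonexpansive, and networks using only products have polynomial growth. Networks using both can have Lipschitz constants $(2-\varepsilon)^{M/2}$.

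The paper is organized as follows. Section 2 describes the networks and proves the bound that is independent of depth. Section 3 treats filters of fixed size, first with products alone and then with mixed aggregation. Section 4 compares the estimates on two examples, one of which gives the exact optimal constant for finite signals.

## 2. Networks with Multiplication

We recall the model of [1, Section 3.2] in the language of graphs. Signals are complex functions on $G=\mathbb R^d$, $\mathbb Z^d$ or $\mathbb Z_N$, with Lebesgue or counting measure. Inputs belong to
$$\mathcal D=\{f\in L^2(G):\|f\|_\infty\le1\}.$$

A network of depth $M$ has finite layers of nodes $V_0,\dots,V_M$, where $V_0$ consists of the input node $o$. Each edge $e$ goes from a node $e^-\in V_{m-1}$ to a node $e^+\in V_m$. It carries a filter $g_e$ with $\|g_e\|_1\le1$ and a $1$-Lipschitz function $\sigma_e:\mathbb C\to\mathbb C$ with $\sigma_e(0)=0$. Every node other than $o$ has one or two incoming edges, which may come from the same node. The signals are
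$$U_of=f,\qquad Y_ef=\sigma_e(U_{e^-}f*g_e),\qquad U_vf=\prod_{e^+=v}Y_ef .$$
For $f\in\mathcal D$ they all lie in $\mathcal D$.

A *multiplication layer* is a layer containing a node with two incoming edges. The *degree* $\deg(v)$ is the number of paths from $o$ to $v$. If there are $n$ multiplication layers, then $\deg(v)\le2^n$.

Given output filters $\phi_1,\dots,\phi_{M+1}\in L^1(G)$, the feature extractor is
$$\Phi(f)=(U_vf*\phi_{m+1})_{0\le m\le M,\ v\in V_m}.$$
Its norm $|||\cdot|||$ is the $\ell^2$ sum of the $L^2$ norms of the components. We write $\operatorname{Lip}\Phi$ for its Lipschitz constant on $(\mathcal D,\|\cdot\|_2)$. Set
$$b_m=\max_{u\in V_{m-1}}\Big\|\sum_{e^-=u}|\hat g_e|^2+|\hat\phi_m|^2\Big\|_\infty,\qquad P=\prod_{m=1}^{M+1}\max\{1,b_m\}.$$
The network is *normalized* if $P=1$.

Theorem 3.3 of [1] uses these Bessel bounds, except that each filter entering a product is counted twice. It gives $(\operatorname{Lip}\Phi)^2\le2^nP$. Our first result limits the factor $2^n$.

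**Theorem 2.1.** *Consider a network of any depth with $n$ multiplication layers. Let $f,h\in\mathcal D$ satisfy $\|f\|_2^2\le E$ and $\|h\|_2^2\le E$.*

*(a) If $G=\mathbb Z^d$ or $\mathbb Z_N$, then*
$$|||\Phi(f)-\Phi(h)|||^2\le P\min\big\{2^n,\max\{1,PE\}\big\}\,\|f-h\|_2^2 .$$

*(b) If $G=\mathbb R^d$ and $\|g_e\|_2^2\le\beta$ for all $e$, the same inequality holds with $6\beta PE$ in place of $PE$.*

*Proof.* We begin with a weighted version of the telescoping argument of [1, 5, 10]. The weights are sums over paths, in the spirit of path norms [4], but they depend on the input.

For a given input put $\mu_e=\|Y_ef\|_\infty^2\le1$. If $e,e'$ are the two edges entering a node, put $w_e=\mu_{e'}$. If $e$ is the only edge entering its node, put $w_e=1$. Define
$$D_o=1,\qquad D_v=\sum_{e^+=v}w_eD_{e^-}. \tag{2.1}$$
Thus $D_v$ is the sum, over paths from $o$ to $v$, of the products of the weights. In particular $D_v\le\deg(v)$.

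**Lemma 2.2.** *Suppose that $\max_vD_v\le D$ for every input on the segment from $f$ to $h$. Then $|||\Phi(f)-\Phi(h)|||^2\le PD\|f-h\|_2^2$.*

*Proof of Lemma 2.2.* Choose positive numbers $\bar\mu_e\ge\max\{\mu_e(f),\mu_e(h)\}$, and define $\bar w_e$ and $\bar D_v$ from them as above. Let $\Delta_v=U_vf-U_vh$. The identity $ab-a'b'=(a-a')b+a'(b-b')$ gives
$$\|\Delta_v\|_2\le\sum_{e^+=v}\bar w_e^{1/2}\,\|\Delta_{e^-}*g_e\|_2 .$$
By Cauchy–Schwarz and (2.1),
$$\frac{\|\Delta_v\|_2^2}{\bar D_v}\le\sum_{e^+=v}\frac{\|\Delta_{e^-}*g_e\|_2^2}{\bar D_{e^-}} .$$
Put
$$X_m=\sum_{v\in V_m}\frac{\|\Delta_v\|_2^2}{\bar D_v},\qquad Z_m=\sum_{v\in V_m}\frac{\|\Delta_v*\phi_{m+1}\|_2^2}{\bar D_v},\qquad X_{M+1}=0.$$
Plancherel's theorem gives $X_{m+1}+Z_m\le b_{m+1}X_m$. Hence
$$X_{m+1}+\sum_{j\le m}Z_j\le\max\{1,b_{m+1}\}\Big(X_m+\sum_{j<m}Z_j\Big),$$
and iteration yields
$$|||\Phi(f)-\Phi(h)|||^2\le P\max_v\bar D_v\;\|f-h\|_2^2. \tag{2.2}$$

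The numbers $\mu_e$ vary continuously along the segment, and $D_v$ is a polynomial in them. Given $\varepsilon>0$, we can therefore cut the segment into pieces on each of which (2.2) applies with $\max_v\bar D_v\le D+\varepsilon$. The triangle inequality and the limit $\varepsilon\to0$ finish the proof. $\square$

We return to Theorem 2.1. The conditions on the input define a convex set, and $D_v\le2^n$. It suffices to fix $f\in\mathcal D$ with $\|f\|_2^2\le E$ and to bound every $D_v$ by $\max\{1,PE\}$ in case (a), and by $\max\{1,6\beta PE\}$ in case (b).

Set $\beta=1$ in case (a), and let $P_m=\prod_{j>m}\max\{1,b_j\}$. For $v\in V_m$ and $e^+\in V_m$ define
$$\mathcal E_v=\beta P_m\|U_vf\|_2^2,\qquad \mathcal E_e=\beta P_m\|Y_ef\|_2^2 .$$
Then $\mathcal E_o\le\beta PE$, and
$$\sum_{e^-=u}\mathcal E_e\le\mathcal E_u,\qquad \mathcal E_{e^+}\le\mathcal E_e. \tag{2.3}$$
The first inequality is the Bessel inequality. The second holds because all factors have modulus at most one.

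*Case (a).* On a discrete group $\|\cdot\|_\infty\le\|\cdot\|_2$, so
$$\mu_e\le\min\{1,\mathcal E_e\}. \tag{2.4}$$
Call a finite family of pairs $(W_i,\mathcal E_i)$ of nonnegative numbers *balanced* if every subfamily $S$ satisfies
$$W(S)\le\max\{1,\mathcal E(S)\},$$
where $W(S)$ and $\mathcal E(S)$ denote sums over $S$.

Fix $v_*\in V_k$. Put $W_{v_*}=1$, and $W_v=0$ at the other nodes of $V_k$. In earlier layers define $W_u=\sum_{e^-=u}w_eW_{e^+}$. Expanding over paths gives $W_o=D_{v_*}$. We show by backward induction that $(W_v,\mathcal E_v)_{v\in V_m}$ is balanced. This is clear for $m=k$, and for $m=0$ it is the required bound.

Suppose it holds for $m\ge1$. One node at a time, replace $(W_v,\mathcal E_v)$ by the pairs $(w_eW_v,\mathcal E_e)$ with $e^+=v$. We check that each replacement preserves balance.

A subfamily containing just one new pair satisfies the condition, since $w_e\le1$ and $\mathcal E_e\ge\mathcal E_v$. Now consider a subfamily consisting of old pairs $S$ and two new pairs $e,e'$. Its total weight is $W(S)+\theta W_v$, where $\theta=\mu_e+\mu_{e'}$. If $\theta\le1$, the condition follows from that for $S\cup\{v\}$. If $\theta>1$, the conditions for $S\cup\{v\}$ and for $\{v\}$ give
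$$
\begin{aligned}
W(S)+\theta W_v&\le\max\{1,\mathcal E(S)+\mathcal E_v\}+(\theta-1)\max\{1,\mathcal E_v\}\\
&\le\mathcal E(S)+(\mu_e+\mu_{e'})\max\{1,\mathcal E_v\}\\
&\le\mathcal E(S)+\mathcal E_e+\mathcal E_{e'} .
\end{aligned}
$$
The last step uses (2.3) and (2.4).

We now have a balanced family indexed by the edges entering $V_m$. Add together the pairs whose edges leave the same node $u$, and raise the second coordinate of the sum to $\mathcal E_u$, as (2.3) permits. Both operations preserve balance. This completes the induction.

*Case (b).* In place of (2.4), Cauchy–Schwarz gives
$$\mu_e\le\min\{1,\mathcal E_{e^-}\}.$$
Call $v$ *heavy* if $\mathcal E_v>1/2$, and *light* otherwise. By (2.3), $\mathcal E_v$ does not increase along edges, so predecessors of heavy nodes are heavy. If all predecessors of $v$ are light, then $\sum_{e^+=v}w_e\le1$, and so
$$D_v\le\max_{e^+=v}D_{e^-}. \tag{2.5}$$
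In particular, all $D_v$ are at most $1$ if $o$ is light. We assume that $o$ is heavy and prove that $D_v\le6\mathcal E_o$.

Let $F_e=\deg(e^-)\mathcal E_e$. By (2.3),
$$\sum_{e^-=v}F_e\le\deg(v)\mathcal E_v\le\sum_{e^+=v}F_e,$$
where the second inequality is for $v\ne o$. Summing over successive layers gives $\deg(v)\mathcal E_v\le\mathcal E_o$. Thus heavy nodes satisfy $D_v\le\deg(v)\le2\mathcal E_o$. Summing instead over all heavy nodes gives
$$\sum_{e^-\text{ heavy},\ e^+\text{ light}}F_e\le\mathcal E_o. \tag{2.6}$$

Let $v$ be light. Move backward from $v$, each time to a light predecessor with the largest value of $D$, until no light predecessor exists. We obtain a path of light nodes $v_0,\dots,v_k=v$. All predecessors of $v_0$ are heavy, so $D_{v_0}\le4\mathcal E_o$.

If $v_j$ has only light predecessors, then $D_{v_j}\le D_{v_{j-1}}$ by (2.5). Otherwise, for $j\ge1$, it has one incoming edge $e_j$ from a heavy node, and
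$$D_{v_j}-D_{v_{j-1}}\le\mathcal E_{v_{j-1}}\deg(e_j^-)\le F_{e_j}+2\mathcal E_o\,(\mathcal E_{v_{j-1}}-\mathcal E_{v_j}).$$
The differences $\mathcal E_{v_{j-1}}-\mathcal E_{v_j}$ are nonnegative and add up to at most $1/2$. With (2.6) we obtain $D_v\le4\mathcal E_o+\mathcal E_o+\mathcal E_o$. $\square$

**Remark 2.3.** The condition $\sigma_e(0)=0$ is implicit in the proof of [1, Lemma 3.4], and Theorem 2.1 needs it. For signals with one sample, take $\sigma(z)=\min\{1,|z|+1-2^{-1/2}\}$. The layer $z\mapsto\sigma(z/\sqrt2)^2$ has Bessel bound one, fixes $z=1$, and has left derivative $\sqrt2$ there. Its iterates have exponentially growing Lipschitz constants.

## 3. Filters of Fixed Size

### 3.1. A polynomial upper bound

A network has *radius* $r$ if all $g_e$ and $\phi_m$ are supported in $[-r,r]^d$. For such networks no assumption on the energy is needed.

**Theorem 3.1.** *Consider a network of depth $M$ and integer radius $r\ge1$, and put $R=r(M+1)$. On $\mathbb Z^d$ we have*
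$$\operatorname{Lip}\Phi\le P\,(8R)^{d/2}.$$
*On $\mathbb R^d$, if $\|g_e\|_2^2\le\beta$ for all $e$, we have $(\operatorname{Lip}\Phi)^2\le2^dP\max\{1,6\beta P(4R)^d\}$.*

*Proof.* For $a\in2R\mathbb Z^d$, let $Q_a=a+[0,2R)^d$ and $Q_a^*=a+[-R,3R)^d$. The features of $f$ and of $f1_{Q_a^*}$ agree on $Q_a$. Therefore
$$|||\Phi(f)-\Phi(h)|||^2\le\sum_a|||\Phi(f1_{Q_a^*})-\Phi(h1_{Q_a^*})|||^2 .$$
Apply Theorem 2.1 to each term with $E=(4R)^d$. Each point lies in $2^d$ of the cubes $Q_a^*$, which gives both bounds. $\square$

### 3.2. A matching lower bound

Let $\Lambda_d(M,n,r)$ be the supremum of $\operatorname{Lip}\Phi$ over normalized networks on $\mathbb Z^d$ of depth $M$ and radius $r$ with at most $n$ multiplication layers.

**Theorem 3.2.** *For each $d\ge1$ there are constants $c,C>0$ such that, for all integers $r\ge10$, $M\ge C\log r$ and $n\ge0$,*
$$c\min\{2^{n/2},(rM)^{d/2}\}\le\Lambda_d(M,n,r)\le C\min\{2^{n/2},(rM)^{d/2}\}.$$

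Thus the bound of [1] has the right order up to about $d\log_2(rM)$ multiplication layers. Further multiplication layers change the worst case by at most a constant factor.

The upper bound is contained in Theorems 2.1 and 3.1. The lower bound rests on two lemmas. The first produces many copies of a plane wave at full amplitude. The second turns these copies into any prescribed pattern of phases.

A *module* is a network on $\mathbb Z^d$ of radius $r$, without output filters, in which $\sum_{e^-=u}|\hat g_e|^2\le1$ at every node and $\sigma_e(tz)=t\sigma_e(z)$ for $t\ge0$. Its outputs are the signals in its last layer. It becomes a normalized network when the last output filter is $\delta_0$ and the others are zero.

Modules can be composed. A signal can be carried through any number of layers by $\delta_0$, or translated by $t\in\mathbb Z^d$ in $\lceil|t|_\infty/r\rceil$ layers by Dirac filters.

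If a module $\Psi$ has one output, of degree $D$, then $\Psi(tf)=t^D\Psi(f)$ for $t\ge0$. Letting $t\uparrow1$ gives
$$\operatorname{Lip}\Psi\ge D\,\frac{\|\Psi(f)\|_2}{\|f\|_2}\qquad(0\ne f\in\mathcal D). \tag{3.1}$$

Write $\chi_\omega(x)=\exp(2\pi i\,\omega\cdot x)$ for $\omega\in\mathbb R^d/\mathbb Z^d$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. A *cube of side* $\ell$ is a translate of $\{0,\dots,\ell-1\}^d$. A *pattern* is a function of modulus one on a cube.

**Lemma 3.3.** *Let $q\in\{4,8\}$, $\rho=q(q+1)/2$ and $r\ge\rho$. Let $Q$ be a cube of side $\ell$, let $\alpha$ be a frequency, and let $k\ge1$. Put*
$$m=dk,\qquad T=(q/2)^m,\qquad L=q^k\big(\ell+2\rho(m+1)\big).$$
*There are a module and a pattern $p$ on a cube of side $L$ with the following properties.*

1. *The module has $T$ outputs of degree $2^m$, it has $m$ multiplication layers, and its depth is at most $3m+2+dL/r$.*
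2. *Whenever the input agrees with $p$ on its cube, every output equals $\chi_\alpha$ on $Q$.*

*Proof.* All nonlinearities $\sigma_e$ will be the identity.

*The filters.* Define groups of frequencies
$$\Gamma_1=\{\xi_l=l\mathbf e_1/q\},\qquad\Gamma_2=\{\xi'_l=l\mathbf e_1/(q+1)\},\qquad\Gamma=\Gamma_1+\Gamma_2,$$
where $l$ ranges over the integers. Let $\kappa_1$ be the uniform probability distribution on $\{(q+1)j\mathbf e_1:-q/2<j\le q/2\}$. Let $\kappa_2$ be the uniform distribution on $\{qj\mathbf e_1:|j|\le q/2\}$. The first coordinates of these supports form complete residue systems modulo $q$ and $q+1$, respectively. By orthogonality of characters,
$$\hat\kappa_1=1\text{ on }\Gamma_2,\qquad\hat\kappa_2=1\text{ on }\Gamma_1,\qquad\sum_{\xi\in\Gamma_j}|\hat\kappa_j(\omega-\xi)|^2=1\quad(j=1,2). \tag{3.2}$$
Also let $\kappa_0=(\delta_{\rho\mathbf e_1}+\delta_{-\rho\mathbf e_1})/2$ and $\eta=\mathbf e_1/(4\rho)$. Since $\hat\kappa_0(\omega)=\cos(2\pi\rho\omega_1)$,
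$$\hat\kappa_0=\pm1\text{ on }\Gamma,\qquad|\hat\kappa_0(\omega)|^2+|\hat\kappa_0(\omega-\eta)|^2=1. \tag{3.3}$$
Every modulated filter $\chi_\gamma\kappa_j$ has $\ell^1$ norm one and radius at most $\rho$. It acts on plane waves by
$$\chi_\omega*(\chi_\gamma\kappa_j)=\hat\kappa_j(\omega-\gamma)\chi_\omega .$$

*The translations.* Put $\ell'=\ell+2\rho(m+1)$. List the vectors $2^i\ell'\mathbf e_j$, for $0\le i<k\log_2q$ and $1\le j\le d$, as $t_1,\dots,t_I$, where $I=m\log_2q$. Then $\sum_i|t_i|_\infty\le dL$. Let $A_j$ be the set of subset sums of $t_{j+1},\dots,t_I$. Uniqueness of binary expansions gives
$$A_0=\ell'\{0,\dots,q^k-1\}^d,\qquad A_{j-1}=A_j\sqcup(A_j+t_j),\qquad|A_m|=T. \tag{3.4}$$

*The module.* We build stages $0,\dots,m$. Each node $u$ of a stage is assigned a frequency $\gamma_u$. Stage $0$ has two nodes, with signals $f*(\chi_\gamma\kappa_0)$ and $f*(\chi_{\gamma+\eta}\kappa_0)$, and with frequencies $\gamma$ and $\gamma+\eta$. We choose $\gamma$ so that $2^{m-1}(2\gamma+\eta)=\alpha$.

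To form stage $j$, divide the nodes of stage $j-1$ into pairs $(u,u')$. For each pair and each $0\le l<q$, set
$$g_l=\chi_{\gamma_u+\xi_l}\kappa_1,\qquad g'_l=\chi_{\gamma_{u'}+\xi'_l}\kappa_2,$$
and create a node $v$ with
$$U_vf(x)=(U_uf*g_l)(x)\,(U_{u'}f*g'_l)(x+t_j),\qquad\gamma_v=\gamma_u+\gamma_{u'}. \tag{3.5}$$
Filtering, translating and multiplying take at most $3+|t_j|_\infty/r$ layers. The Bessel conditions follow from (3.2) and (3.3).

Stage $m$ has $2T$ nodes, all of degree $2^m$ and frequency $\alpha$. Keep $T$ of them and label them $v_a$, for $a\in A_m$. The outputs of the module are the translates $U_{v_a}f(\cdot+a)$. These last translations take at most $1+\sum_{i>m}|t_i|_\infty/r$ layers. This proves the first property.

*The input.* A *wave of* $u$ is a function $c\chi_\omega$ with $|c|=1$ and $\omega\in\gamma_u+\Gamma$. Its translates are again waves of $u$. In the situation of (3.5), every wave $z$ of $v$ factors as
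$$z=z'z'',\qquad z'*g_l=z',\qquad z''*g'_l=z'', \tag{3.6}$$
where $z'$ is a wave of $u$ and $z''$ is a wave of $u'$. Indeed, if $z=c\chi_\omega$, write
$$\omega-\gamma_v-\xi_l-\xi'_l=\zeta_1+\zeta_2,\qquad\zeta_1\in\Gamma_1,\quad\zeta_2\in\Gamma_2 .$$
Take $z'=c\chi_{\gamma_u+\xi_l+\zeta_2}$ and $z''=\chi_{\gamma_{u'}+\xi'_l+\zeta_1}$, and use (3.2).

Let $Q^{(i)}$ be $Q$ enlarged by $i\rho$ on every side. A *prescription at stage $j$* assigns to each $a\in A_j$ one node of that stage and one wave of that node. It is *met* if, for each $a$, the signal at the assigned node equals the assigned wave on $a+Q^{(m-j)}$. The second property will follow if we meet the prescription at stage $m$ that assigns $v_a$ and $\chi_\alpha(\cdot-a)$ to $a$.

Suppose that a prescription at stage $j\ge1$ assigns $(v,z)$ to $a$. Using (3.6), assign $(u,z')$ to $a$, and assign $(u',z''(\cdot-t_j))$ to $a+t_j$. By (3.4), this defines a prescription at stage $j-1$. If it is met, then so is the given one, because the filters have radius at most $\rho$.

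We arrive at a prescription at stage $0$. By (3.3), it is met when the input on each cube $a+Q^{(m+1)}$ equals the assigned wave multiplied by a suitable sign. These cubes have side $\ell'$, and as $a$ runs over $A_0$ they tile a cube of side $L$. The requirements therefore define a pattern $p$ on that cube. $\square$

**Lemma 3.4.** *Let $p$ be a pattern on a cube $Q$ of side $\ell$, and let $\alpha=\ell^{-d}(1,\ell,\dots,\ell^{d-1})$. For every integer $T\ge\ell^d$ there is a positively homogeneous $1$-Lipschitz function $\sigma:\mathbb C\to\mathbb C$ such that*
$$\sigma(\chi_\alpha(x))^T=p(x)\qquad(x\in Q).$$

*Proof.* The function $\chi_\alpha$ maps $Q$ bijectively onto the $\ell^d$-th roots of unity. Write $p(x)=\exp(i\theta(x))$ with $0\le\theta(x)<2\pi$. Let $\vartheta$ be the $2\pi$-periodic piecewise linear function that takes the value $\theta(x)/T$ at $2\pi\alpha\cdot x$. Its slopes have absolute value at most $\ell^d/T\le1$.

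Define $\sigma(a\exp(it))=a\exp(i\vartheta(t))$ for $a\ge0$. For two points with arguments chosen so that $|t-t'|\le\pi$, the squared distance between their images is
$$a^2+a'^2-2aa'\cos(\vartheta(t)-\vartheta(t'))\le a^2+a'^2-2aa'\cos(t-t').$$
The right side is the squared distance between the points. $\square$

*Proof of Theorem 3.2.* A single use of Lemma 3.3 with $\ell=1$ would lose a logarithmic factor, because of the margins $2\rho(m+1)$. We iterate so that the margins become negligible compared with the cubes.

For each $s\ge0$ we construct a module $\Psi_s$ and a pattern $p_s$ on a cube of side $\ell_s=\lambda_s4^s$, with the following properties:

- $\Psi_s$ has one output, of degree $4^{ds}$, and has $2ds$ multiplication layers;
- $\Psi_s(f)(0)=1$ whenever $f$ agrees with $p_s$ on its cube;
- $\lambda_s\le1+40ds$.

Let $\Psi_0$ be the identity, and let $p_0=1$ on $\{0\}$. Fix $s_0$ such that $1+40dj\le2^j$ for all $j\ge\lfloor s_0/4\rfloor$. For $s\ge1$ put $j=0$ if $s<s_0$, and $j=\lfloor s/4\rfloor$ otherwise. Let $k=s-j$. In both cases
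$$\ell_j\le2^{3j}\le2^k.$$

Apply Lemma 3.3 with $q=4$, with this $k$, with the cube of $p_j$, and with the frequency $\alpha$ of Lemma 3.4. It provides $T=2^{dk}\ge\ell_j^d$ outputs. Apply to each output the function $\sigma$ that Lemma 3.4 associates with $p_j$. Multiply the results in a binary tree of depth $dk$, and feed the product into $\Psi_j$. This defines $\Psi_s$. Let $p_s$ be the pattern given by Lemma 3.3.

If the input agrees with $p_s$, the signal fed into $\Psi_j$ agrees with $p_j$. The degree of $\Psi_s$ is $2^{dk}\cdot2^{dk}\cdot4^{dj}=4^{ds}$, and we have added $2dk$ multiplication layers. Since $\ell_s=4^k(\ell_j+20(dk+1))$,
$$\lambda_s\le\lambda_j+40dk\,4^{-j}. \tag{3.7}$$
This proves the three properties by induction.

Iterating (3.7) gives the stronger estimate
$$\sup_s\lambda_s\le1+40ds_0+40d\sum_{i\ge s_0}i\,4^{-\lfloor i/4\rfloor}=:\lambda<\infty .$$
The depths satisfy $M_s\le M_j+4dk+2+d\lambda4^s/r$. Hence
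$$M_s\le C_1(s+4^s/r)$$
for some $C_1\ge1$ depending only on $d$. Applying (3.1) to $p_s$, extended by zero, gives
$$\operatorname{Lip}\Psi_s\ge\frac{4^{ds}}{(\lambda4^s)^{d/2}}=\lambda^{-d/2}\,2^{ds}.$$

Finally, take the largest $s\ge0$ with $2ds\le n$ and $C_14^s\le rM/2$. If $M\ge C\log r$ with $C$ large, such an $s$ exists, and $C_1s\le C_1\log_4(rM)\le M/2$. Thus $M_s\le M$, and we extend $\Psi_s$ to depth $M$ by identity layers. By maximality of $s$, we have $2^{ds}\ge c'\min\{2^{n/2},(rM)^{d/2}\}$ with $c'>0$ depending only on $d$. $\square$

### 3.3. Mixed aggregations

We now allow a node with two incoming edges to compute either the product or $\max\{|Y_ef|,|Y_{e'}f|\}$, as in [1, Section 3.3]. The definition of $P$ is unchanged, and all signals still lie in $\mathcal D$.

A normalized network using only maxima is nonexpansive [1, Theorem 3.2]. For normalized mixed networks, Lemmas 3.1 and 3.5 of [1] give $\operatorname{Lip}\Phi\le2^{M/2}$. In this case a bound on the filter size does not prevent exponential growth.

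**Theorem 3.5.** *Fix integers $d\ge2$, $\nu\ge3$ and $r\ge2^{\nu+3}$. There are normalized mixed networks $\Phi_M$ on $\mathbb Z^d$, of depth $M$ and radius $r$, such that*
$$\log_2\operatorname{Lip}\Phi_M\ge\Big(\frac{\nu-2}{\nu+2}-o(1)\Big)\frac M2\qquad(M\to\infty).$$

*Proof.* Put $K=2^\nu$ and $a=1/(2\sqrt K)$. The Rudin–Shapiro construction [7] gives signs $\epsilon_1,\dots,\epsilon_{8K}$ with
$$\Big|\sum_{l=1}^{8K}\epsilon_l\exp(2\pi il\omega)\Big|\le\sqrt{16K}\qquad\text{for all real }\omega .$$
The filter
$$g=a\delta_0+\frac{1-a}{8K}\sum_{l=1}^{8K}\epsilon_l\,\delta_{-l\mathbf e_1}$$
has radius $8K\le r$, and it satisfies $\|g\|_1=1$ and $|\hat g|\le K^{-1/2}$. So a node may feed $K$ copies of $g$.

We use $J$ successive stages of the form
$$z_j=\Big(\big(\max\{|z_{j-1}|,|y_j|\}\cdot y'_j\big)*g\Big)^K,\qquad1\le j\le J. \tag{3.8}$$
Each stage takes $\nu+2$ layers. The signals $z_0,y_j,y'_j$ come from a preliminary module and are carried by $\delta_0$ until they are used. For one input $f\in\mathcal D$ we arrange that
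$$z_0(0)=1,\qquad y_j(0)=0,\qquad y'_j(0)=1,\qquad y_j(l\mathbf e_1)=1,\qquad y'_j(l\mathbf e_1)=\epsilon_l \tag{3.9}$$
for $1\le l\le8K$.

To do this, let $Q=\{-1,\dots,8K\}^d$ and fix a power of two $T_0\ge|Q|$. Apply Lemma 3.3 with $q=8$, with $\alpha$ as in Lemma 3.4, and with the least $k$ such that $4^{dk}\ge(2J+1)T_0$. Let $f$ be the resulting pattern, extended by zero.

By Lemma 3.4, each group of $T_0$ outputs can be turned into any desired pattern on $Q$. This gives $z_0$ and the $y'_j$. To obtain $y_j$, produce the pattern equal to $-1$ at $-\mathbf e_1$ and to $1$ elsewhere on $Q$, and convolve with $(\delta_0+\delta_{\mathbf e_1})/2$.

The support of $f$ has side $L=O(J^{3/(2d)}\log J)$, which is $o(J)$ because $d\ge2$. The preliminary module therefore has depth $o(J)$. The whole network, with the single output $z_J$, has depth $(\nu+2)J+o(J)$.

At the input $f$, equations (3.8) and (3.9) give $z_j(0)=1$ for all $j$. At the input $tf$, where $0<t<1$, homogeneity of the preliminary module gives $|z_0(0)|\le t$ and $y_j(0)=0$. All signals have modulus at most one, so
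$$|z_j(0)|\le\psi(|z_{j-1}(0)|),\qquad\text{where }\psi(x)=(ax+1-a)^K .$$
The function $\psi$ is increasing on $[0,1]$, with $\psi(1)=1$ and $\psi'(1)=\sqrt K/2$. Writing $\psi^{\circ J}$ for its $J$-th iterate, we obtain
$$\operatorname{Lip}\Phi\ge\lim_{t\uparrow1}\frac{1-\psi^{\circ J}(t)}{(1-t)\|f\|_2}=\frac{2^{(\nu-2)J/2}}{L^{d/2}} .$$
Choose the largest $J$ for which the depth is at most $M$, and add identity layers. Then $J=(1-o(1))M/(\nu+2)$ and $\log L=O(\log M)$, which proves the theorem. $\square$

## 4. Examples of Comparing the Estimates

We compare three upper bounds for normalized networks with products only and a single output in the last layer. Propagating the $L^1$ norms of the filters gives $2^M$. The Bessel formula of [1] gives $2^{M/2}$. The third bound comes from Theorems 2.1 and 3.1, and in each example we test it against a lower bound.

### 4.1. Signals with finitely many samples

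On $\mathbb Z_N$, every input in $\mathcal D$ has energy at most $N$. By Theorem 2.1, every normalized network of depth $M\ge1$ satisfies
$$\operatorname{Lip}\Phi\le\sqrt K,\qquad K=\min\{2^M,N\}. \tag{4.1}$$
We show that equality is attained for all $M$ and $N$, using the classical idea of a matched filter with flat spectrum.

The filters whose Fourier transforms have modulus one form a connected set. This set contains $\delta_0$, whose $\ell^1$ norm is $1$. It also contains a normalized chirp [2], whose $\ell^1$ norm is $\sqrt N$: take $N^{-1/2}\exp(\pi ix^2/N)$ for even $N$, and $N^{-1/2}\exp(2\pi ix^2/N)$ for odd $N$. Hence it contains a filter of $\ell^1$ norm $\sqrt K$. Dividing by $\sqrt K$, we obtain $g$ with
$$\|g\|_1=1,\qquad|\hat g|^2\equiv1/K,\qquad\|g\|_2^2=1/K .$$

Multiplying $K$ copies of $f*g$ in a binary tree gives a normalized network $\Phi(f)=(f*g)^K$ of depth at most $M$. Let $g^*(x)=\overline{g(-x)}$. Let $f_0=g^*/|g^*|$, with the value zero where $g^*$ vanishes. For $0\le t\le1$, the input $f_t=f_0-tg^*$ lies in $\mathcal D$, and
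$$\Phi(f_t)(0)=(1-t/K)^K,\qquad\|f_t-f_0\|_2=t/\sqrt K .$$
Letting $t\downarrow0$ gives $\operatorname{Lip}\Phi\ge\sqrt K$. Thus (4.1) is the exact optimal bound.

The dependence on $P$ in Theorem 2.1(a) is also attained. Take the filter $g$ corresponding to $K=N$ and multiply $PN$ copies, where $P$ is a positive integer. Then $b_1=P$, the other Bessel bounds are at most one, and the same computation gives $(\operatorname{Lip}\Phi)^2\ge P^2N$.

### 4.2. A real network with Haar filters

The networks of Theorem 3.2 use complex filters and specially chosen nonlinearities. On $\mathbb Z^2$, the same power of $M$ already occurs with real $3\times3$ filters and with every $\sigma_e$ equal to the identity. For these networks Theorem 3.1 gives $\operatorname{Lip}\Phi\le8(M+1)$. We construct examples with
$$\operatorname{Lip}\Phi\ge cM/\log M .$$

In the proof of Lemma 3.3, take
$$\Gamma_j=\{0,\mathbf e_j/2\},\qquad\kappa_j=(\delta_0+\delta_{\mathbf e_j})/2\quad(j=1,2),\qquad\rho=1 .$$
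Then (3.2) holds. Set all $\gamma_u=0$, and use (3.5) with $\xi_l=l\mathbf e_1/2$ and $\xi'_l=l\mathbf e_2/2$ for $l=0,1$. Every stage now has two nodes, and the filters are Haar filters. The factorization (3.6) holds within the real waves $\pm\chi_\omega$, $\omega\in\{0,1/2\}^2$.

Let $m\ge2$ be even, let $Q$ have side $m$, and put $\ell'=3m+2$. List the vectors $2^i\ell'\mathbf e_j$, for $0\le i\le m/2$ and $j=1,2$, as $t_1,\dots,t_m,t',t''$. Let $A_j$ be the set of subset sums of $t_{j+1},\dots,t_m$.

It remains to define stage $0$. For $s\in\{\pm1\}^2$ put
$$h_s=\tfrac14(\delta_{-\mathbf e_1}+s_1\delta_{\mathbf e_1})*(\delta_{-\mathbf e_2}+s_2\delta_{\mathbf e_2}).$$
These filters have $\ell^1$ norm one, and $\sum_s|\hat h_s|^2=1$. The two signals of stage $0$ are
$$f*h_{++}\qquad\text{and}\qquad(f*h_{-+})\cdot(f*h_{+-})(\cdot+t')\cdot(f*h_{--})(\cdot+t'').$$

Say that $z:\mathbb Z^2\to\{\pm1\}$ has *type* $s$ if $z(x+2\mathbf e_j)=s_jz(x)$ for $j=1,2$. In that case $z*h_s=z(\cdot+\mathbf e_1+\mathbf e_2)$. A real wave $z$ has type $++$. It is also a product of functions of the other three types, since
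$$z=(zz_1)\cdot z_2\cdot(z_1z_2)$$
for any $z_1$ of type $-+$ and any $z_2$ of type $+-$. So every real prescription at stage $0$ can be met by choosing the input on the disjoint squares $a+Q^{(m+1)}$, where $a\in A_0+\{0,t',t''\}$.

Take one node of stage $m$ as the output, and prescribe the constant wave $1$ on $Q$. The backward argument of Lemma 3.3 gives an input with values in $\{0,\pm1\}$ that meets this prescription. It is supported in a square of side
$$L=2^{m/2+1}(3m+2)\le10m2^{m/2}.$$
The output has degree $2^{m+1}$ and $\ell^2$ norm at least $m$. By (3.1),
$$\operatorname{Lip}\Phi\ge2^{m+1}m/L\ge2^{m/2}/5 .$$
The depth is $O(m2^{m/2})$. Choosing the largest even $m$ for which it is at most $M$ gives the stated lower bound for all large $M$.
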